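# Sharp bounds for verifying and searching causal DAGs with bounded size interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Choo, Shiragur and Bhattacharyya showed that a causal DAG on $n$ vertices can be recovered with interventions of size at most $k$ at $O(\log n\cdot\log k)$ times the cost of verifying it. We determine how far this can be improved. For all $1\le k\le n$, the best ratio achievable by a deterministic search algorithm is
$$\log_2\max\{k,\ n/k\}\pm O(1),$$
and it is achieved in polynomial time. In particular, the gap between search and verification is not monotone in $k$: it falls from $\log_2 n$ to $\frac12\log_2 n$ at $k=\sqrt n$ and then rises again. For $k\le\sqrt n$, the lower bound also holds against randomized algorithms. We give examples on which the earlier algorithm really loses a factor of $\log k$. For verification, we disprove the conjecture that the known construction of bounded size verifying sets is optimal, and we compute exactly optimal verifying sets in polynomial time, even with vertex costs.

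## 1 Introduction

Observational data determine a causal DAG $G^*$ only up to its essential graph $\mathcal E(G^*)$. The remaining edges must be oriented by interventions, which are expensive and can usually involve only a limited number $k$ of variables.

Choo, Shiragur and Bhattacharyya [CSB22] compared two tasks in this setting. In *verification*, an expert proposes the correct DAG and we must confirm it. The least number of interventions that does so is the verification number $\nu_k(G^*)$. In *search*, there is no expert, and we choose interventions adaptively until every edge is oriented.

**Definition 1 (Optimal competitive ratio).** Let $\rho(n,k)$ be the least $\rho$ such that some deterministic search algorithm recovers every $n$-vertex DAG $G^*$ from $\mathcal E(G^*)$ with at most $\rho\cdot\nu_k(G^*)$ interventions of size at most $k$.

The results of [CSB22] leave a gap for each task. Their verifying sets use at most one intervention more than necessary, and they conjectured that the construction is in fact optimal. For search, their analysis gives a ratio of about $2\log_2 n$ for $k=1$ and $O(\log n\cdot\log k)$ for $k>1$, while their lower bound concerns only $k=1$.

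**Contributions.**

1. **Verification.** We construct DAGs on which every minimum size verifying set intervenes on some variable twice. This refutes the conjecture. We then give an exact polynomial time algorithm.
2. **Adaptive search.** Our main result determines $\rho(n,k)$ up to an additive constant for all $n$ and $k$. The lower bound comes from two elementary instances, a union of paths and a clique. Most of the work goes into proving that no essential graph is harder than both by more than an additive constant.

**Outline.** Section 2 gives background, Section 3 states the results, and Section 4 explains the techniques. The appendices contain the full proofs.

## 2 Preliminaries and related work

Logarithms are in base 2. As in [CSB22], we assume ideal interventions, the Markov property, faithfulness and causal sufficiency.

### Graph notions

For a vertex set $O$, we write $N(O)$ for its neighbors outside $O$. In a DAG, $Pa(v)$ is the parent set of $v$, and $Fa(v)=Pa(v)\cup\{v\}$ is its *family*. A DAG is *moral* if it has no v-structure, that is, if every family is a clique. "Earlier" and "later" refer to a fixed topological ordering.

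We use three standard facts about chordal graphs. Each object can be found in polynomial time.

- For every clique, there is a moral orientation whose ordering begins with that clique [BP93].
- A connected chordal graph has a *clique tree*: a tree on its maximal cliques in which the cliques containing any given vertex form a subtree [BP93].
- There is a *balanced clique separator*: a clique whose removal leaves components with at most half of the vertices each [GRE84].

### Interventions and cells

An intervention $S\subseteq V$ *separates* an edge if it contains exactly one endpoint. What is known after a set $\mathcal I$ of interventions is the interventional essential graph $\mathcal E_{\mathcal I}(G^*)$. We call $\mathcal I$ a *verifying set* if this graph is fully oriented.

**Theorem 2 ([HB12]).** $\mathcal E_{\mathcal I}(G^*)$ is a chain graph (it has no partially directed cycle) with chordal chain components. It has no induced subgraph $a\to b-c$. All v-structures and all edges separated by a member of $\mathcal I$ are oriented in it.

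A *cell* is the vertex set of a chain component of $\mathcal E_{\mathcal I}(G^*)$ for some $\mathcal I$. The current cells partition $V$, and interventions refine this partition. After an intervention on $S$, every current cell is contained in $S$ or disjoint from it. Search ends when all cells are singletons.

Let $H$ be the chordal graph on $V$ formed by the unoriented edges of $\mathcal E(G^*)$. Let $D^*$ be its true orientation, which is moral. For $U\subseteq V$, define
$$d(U)=|U|-\#\{\text{maximal cliques of }H[U]\}.$$

### Covered edges

An arc $u\to v$ is *covered* if $Pa(v)=Fa(u)$. We then call $u$ a *tail*. Covered edges of $G^*$ are always unoriented in $\mathcal E(G^*)$.

**Theorem 3 ([CSB22]).** An intervention set is verifying if and only if it separates every covered edge. The covered edges form a forest, and at most one of them enters each vertex. The number $\nu_1$ is the size of a minimum vertex cover of this forest, and $\lceil\nu_1/k\rceil\le\nu_k\le\lceil\nu_1/k\rceil+1$.

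### 2.1 Related work

**Competitive search.** Squires et al. [SMG+20] began the comparison of search with verification, and [CSB22] gave the first guarantee for all graphs. Later work treats subsets of edges [CS23a], limited adaptivity [CS23b] and imperfect advice [CGB23]. For the problem studied here, these papers have the same worst case ratio $O(\log n\cdot\log k)$. Trees are treated in [GKS+19].

**Large interventions.** Without a size bound, $\lceil\log\omega(H)\rceil$ interventions are sufficient and, for deterministic algorithms, necessary in the worst case [EGS05, HB14]. Here $\omega$ is the clique number. Randomization reduces this to $O(\log\log n)$ in expectation [HLV14]. Bounded size separating systems are studied in [SKDV15].

**Ideas we build on.** The parameter $d$ and the bounds $d(V)/2\le\nu_1\le d(V)$ are due to Porwal, Srivastava and Sinha [PSS22]. The tree structure of moral DAGs is used in [CS23a], and multiway partitions of trees in [CS23b]. Peeling a chordal graph into cliques by repeated separators is known from work on subcolorings [BFNW02].

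## 3 Results

### 3.1 Verification

The construction of [CSB22] divides a minimum vertex cover of the covered edges into groups, so its interventions are pairwise disjoint. Their Appendix E conjectures that it is optimal. No construction with disjoint interventions can be.

**Theorem 4.** For all $k\ge3$ and $m\ge2$, there is a DAG with $\nu_k=m$ for which every verifying set of pairwise disjoint interventions of size at most $k$ has at least $m+1$ members.

Given vertex costs $w\ge0$, let $w(\mathcal I)=\sum_{S\in\mathcal I}\sum_{v\in S}w(v)$. For $\alpha,\beta\ge0$, [CSB22] minimize $\alpha\,w(\mathcal I)+\beta|\mathcal I|$ up to an additive error of $2\beta$. This error can be removed.

**Theorem 5.** Given a DAG and $k,w,\alpha,\beta$, a verifying set with interventions of size at most $k$ that minimizes $\alpha\,w(\mathcal I)+\beta|\mathcal I|$ can be found in polynomial time. In particular, $\nu_k$ can be computed in polynomial time.

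### 3.2 Adaptive search

Randomized algorithms must also end with a fully oriented graph. Their cost is measured in expectation.

**Theorem 6 (Lower bound).** Let $1\le k\le n$.

1. Let $t\ge1$ be an integer with $tk\le n/2$. Every search algorithm, even a randomized one, uses at least $t\left(\log\frac{n}{tk}-3\right)$ interventions on some $n$-vertex DAG with $\nu_1=tk$ and $\nu_k=t$.
2. For $k\ge2$, every deterministic search algorithm uses at least $\log k$ interventions on some $n$-vertex DAG with $\nu_k=1$.

**Theorem 7 (Upper bound).** There is an absolute constant $c$ such that Algorithm 1, which is deterministic and runs in polynomial time, recovers every DAG $G^*$ with at most
$$\left\lceil\frac{\nu_1}{k}\right\rceil\cdot\left(\log\max\left\{k,\ \frac{n}{\max\{k,\nu_1\}}\right\}+c\right)$$
interventions of size at most $k$. Here $\nu_1=\nu_1(G^*)$ is not known to the algorithm.

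Since $\lceil\nu_1/k\rceil\le\nu_k$, these two theorems give our main result.

**Corollary 8.** For all $n\ge2$ and $1\le k\le n$,
$$\log\max\{k,n/k\}-3\ \le\ \rho(n,k)\ \le\ \log\max\{k,n/k\}+c.$$
For $k\le\sqrt n$, the lower bound holds for randomized algorithms too.

A better analysis of the separator algorithm of [CSB22] cannot give this bound, even for $k=1$.

**Theorem 9.** For $n\ge12k$, there is an $n$-vertex DAG with $\nu_k=1$ on which the search algorithm of [CSB22] uses at least $2\log\frac n{12}$ interventions if $k=1$, and at least $\log(2k)\cdot\log\frac n{12k}$ interventions if $k>1$.

## 4 Overview of techniques

### 4.1 Verification

Dividing a vertex cover into independent groups of size at most $k$ is an equitable coloring problem on a forest. With at least four groups, the only obstruction is a single vertex of very high degree. Placing that vertex in two interventions distinguishes it from all its neighbors and removes the obstruction. This gives Theorem 4. It also reduces Theorem 5 to three dynamic programs.

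### 4.2 Search

Suppose $\nu_k=1$. We can then afford only one intervention for each halving of the largest cell, apart from a constant number in total. A clique separator may have $2k$ vertices, so intervening on one in each step is already too expensive.

Our first tool cuts a cell into $q$ times smaller pieces using $O(d+q)$ vertices. Doing this with whole clique separators can take about $dq$ vertices.

**Lemma 10 (Splitting).** Let $U$ be $V$ or a cell, and let $q\ge1$ be an integer. One can compute $X\subseteq U$ with $|X|\le d(U)+q$ and the following property. Once every current cell in $U$ is contained in $X$ or disjoint from it, one can compute $Y\subseteq U\setminus X$ with $|Y|\le3d(U)$ such that, for every current cell $C\subseteq U\setminus X$, all components of $H[C\setminus Y]$ have at most $|U|/q$ vertices.

One application brings all cells down to size $\max\{k,n/k\}$ with $O(\nu_k)$ interventions. After that we work on all cells in parallel.

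A *round* of a procedure on a cell $U$ names a set $S\subseteq U$, and its *width* is $|S|$. The procedure assumes only that, after the round, every current cell in $U$ is contained in $S$ or disjoint from it. We allow a procedure on $U$ to use width $\lceil d(U)/2\rceil$. Over disjoint cells, these allowances sum to at most $\nu_1$ (Lemma 15).

Fix $A=2^{10}$. If $d(U)\ge A$ and $|U|\ge A\,d(U)$, then Lemma 10 shrinks the cells in $U$ by a factor of $2^{10}$ in ten rounds. The next two lemmas cover the remaining cases.

**Lemma 11 (Thin cells).** Let $U$ be a cell with $d(U)=d\ge1$. There is a procedure with rounds of width 1 such that, when it stops after $j$ rounds, every current cell $C\subseteq U$ satisfies $d(C)<d$ and $|C|\le2^{d+1-j}|U|$.

A single vertex need not halve the cell or decrease $d$. For example, take a triangle, add a new common neighbor for each of its three edges, and attach equally long paths at its three corners. Any atomic intervention may leave a cell with about two thirds of the vertices and the same $d$. We therefore halve a potential in which a vertex is weighted exponentially in its number of surviving earlier neighbors.

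**Lemma 12 (Dense cells).** A cell $U$ with $|U|<A\,d(U)$ can be reduced to singletons in at most $\log|U|+19A$ rounds of width at most $\lceil d(U)/2\rceil$.

Here clique separators are affordable, because each vertex is used in at most one of them.

> **Algorithm 1.** *Input:* $\mathcal E(G^*)$ and $k$.
>
> 1. If all cells are singletons, stop. Otherwise apply Lemma 10 with $U=V$ and $q=\max\{k,d(V)\}$. Intervene on $X$, and then on $Y$, using as few groups of size at most $k$ as possible.
> 2. Start a *task* on every current cell $U$ with $|U|\ge2$:
>    - *Thin task,* if $d(U)<A$: run the procedure of Lemma 11.
>    - *Splitting task,* if $d(U)\ge A$ and $|U|\ge A\,d(U)$: apply Lemma 10 with $q=d(U)$. Name the vertices of $X$ in four rounds and then those of $Y$ in six rounds, each of width at most $\lceil d(U)/2\rceil$.
>    - *Dense task,* otherwise: run the procedure of Lemma 12.
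> 3. While some task is running, let $S$ be the union of the sets named by the tasks for their next round. Intervene on $S$ in $\lceil|S|/k\rceil$ groups. Whenever a task ends, apply Step 2 to the current cells inside its cell.

**Conclusion and limitations.** Bounded size verification can be solved exactly, and the deterministic competitive ratio of search is now known up to an additive constant. Our proof gives $c<2^{20}$. We have not optimized this constant, so the improvement in search is asymptotic, and we make no claim about practical performance. We do not determine the randomized ratio for $k>\sqrt n$. All results assume ideal interventions and a correct essential graph.

## A Verification

### A.1 Proof of Theorem 4

Take a root $a$ with children $b_1,\dots,b_{mk-2}$, and give each of these $mk-1$ *inner* vertices three leaf children. Let $G$ be the transitive closure of this rooted tree. The parents of a vertex in $G$ are its proper ancestors in the tree, so the covered edges are exactly the tree edges. Hence $\nu_1=mk-1$ and $\nu_k\ge m$.

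Put $a$ in two interventions and each $b_i$ in one. This fills exactly $m$ interventions of size $k$. The endpoints of each tree edge lie in different numbers of interventions, so every covered edge is separated. Thus $\nu_k=m$.

Now suppose at most $m$ disjoint interventions verify $G$. Their union is a vertex cover of size at most $mk$. It contains all inner vertices, since omitting one requires three leaves in its place. By disjointness, the intervention containing $a$ contains no $b_i$. The others hold at most $(m-1)k<mk-2$ vertices, a contradiction. ∎

### A.2 Proof of Theorem 5

A proper coloring is *equitable* if its class sizes differ by at most one. For $m\ge3$, a forest on $N$ vertices has an equitable $m$-coloring if and only if every vertex lies in an independent set of size $\lfloor N/m\rfloor$ [Cha09]. Such a coloring can be found in polynomial time [BF05].

**Lemma 13.** Let $m\ge3$, and consider a forest on at most $mk$ vertices. Call a vertex *heavy* if its degree exceeds $(m-2)k$. If every heavy vertex lies in an independent set that omits at most $(m-1)k$ vertices, then the forest can be partitioned into $m$ independent sets of size at most $k$.

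*Proof.* Add isolated vertices until there are $mk$ vertices. Every heavy vertex now lies in an independent set of size $k$. A vertex of degree $\delta\le(m-2)k$, together with the larger color class of its non-neighbors, forms an independent set of size at least $(mk-\delta)/2\ge k$. Apply [Cha09]. ∎

Let $F$ be the forest of covered edges. For each $m\le n$, we find a minimum cost list $S_1,\dots,S_m$ of possibly empty sets of size at most $k$ that separates all edges of $F$, if one exists. An inclusion-minimal verifying set has fewer than $n$ members, so optimizing over $m$ proves the theorem.

For $m\le3$, use dynamic programming on $F$. The state of a subtree records which sets contain its root and how many of its vertices each set contains.

Let $m\ge4$. The degrees of two vertices in a forest sum to at most its number of vertices. So for $|C|\le mk$, the forest $F[C]$ has at most one heavy vertex. Call a vertex cover $C$ of $F$ a *candidate* in each of these cases.

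1. $|C|\le mk$ and $F[C]$ has no heavy vertex. Its price is $w(C)$.
2. $|C|\le mk$, and $F[C]$ has a heavy vertex $v$ that lies in an independent set $I\subseteq C$ with $|C\setminus I|\le(m-1)k$. Its price is $w(C)$.
3. $|C|<mk$ and $F[C]$ has a heavy vertex $v$. Its price is $w(C)+w(v)$.

*Every separating list gives a candidate of no greater price.* Let $C=\bigcup_iS_i$. If $F[C]$ has no heavy vertex, case 1 applies. If its heavy vertex lies in at least two sets, case 3 applies. If it lies only in $S_i$, let $I$ consist of the vertices that lie only in $S_i$. No two of them are separated, so $I$ is independent and case 2 applies.

*Every candidate gives a separating list whose cost is its price.* In cases 1 and 2, partition $F[C]$ by Lemma 13. This separates the edges inside $C$ and those leaving it. In case 3, delete $v$ from $F[C]$ and add an isolated edge $v'v''$. The new forest has at most $mk$ vertices and no heavy vertex. Partition it by Lemma 13, and replace both $v'$ and $v''$ by $v$. Now $v$ lies in two sets and every other vertex in at most one, so the edges at $v$ are separated too.

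A cheapest candidate in each case is found by dynamic programming, trying every $v$ in cases 2 and 3. For a partially processed subtree, the state records:

- whether its root lies in $I$, in $C\setminus I$, or outside $C$;
- the number of processed children of the root that lie in $C$;
- the numbers of its vertices in $C$ and in $C\setminus I$.

There are polynomially many states, and they suffice to check all the conditions. ∎

## B Structure of cells

In this section, $U$ is $V$ or a cell, and neighborhoods are taken in $H[U]$.

**Lemma 14.** Let $C\subseteq U$ be a cell. Let $P$ be the set of vertices of $U\setminus C$ that have an arc of $D^*$ into $C$.

1. All vertices of $C$ have the same parents outside $C$ in $G^*$. In particular, each vertex of $P$ is a parent of all of $C$.
2. Every induced path of $H[U\setminus P]$ with both ends in $C$ lies in $C$. Consequently, $N(O)\cap C$ is a clique for every connected set $O\subseteq U\setminus(C\cup P)$.

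*Proof.* Consider an interventional essential graph with chain component $C$. Let $a\to b$ with $a\notin C$ and $b\in C$, and let $b-b'$ be an edge of $C$. By Theorem 2, $a$ and $b'$ are adjacent. The edge is $a\to b'$, since otherwise there is a partially directed cycle. Part 1 follows because $C$ is connected.

If a path as in part 2 leaves $C$, it has a subpath with both ends in $C$ and a nonempty interior outside $C\cup P$. In $D^*$, both end edges point towards the interior. So the subpath has a collider, which is a v-structure because the path is induced. This is impossible. For the last statement, two nonadjacent vertices of $N(O)\cap C$ would be joined by an induced path through $O$. ∎

**Lemma 15.**

1. In any moral orientation of $H[U]$, a vertex is a tail if and only if its family is not a maximal clique. Hence there are exactly $d(U)$ tails.
2. $\omega(H[U])\le d(U)+1$. In particular, a cell with at least two vertices has $d\ge1$.
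3. If $C\subseteq U$ is a cell, every tail of $D^*[C]$ is a tail of $D^*[U]$.
4. Disjoint cells $C_i\subseteq U$ satisfy $\sum_i d(C_i)\le d(U)$ and $\sum_i\lceil d(C_i)/2\rceil\le\nu_1(G^*)$. They need not be current at the same time.
5. $\nu_1(G^*)\le d(V)\le2\nu_1(G^*)$.

*Proof.* (1) If $v\to x$ is covered, then $Fa(v)\subsetneq Fa(x)$. Conversely, suppose $Fa(v)$ is not maximal, and let $x$ be the earliest vertex extending it to a larger clique. Since $x\notin Pa(v)$, it is later than $v$, so $Fa(v)\subseteq Pa(x)$. Any further parent of $x$ would be an earlier extension. Hence $v\to x$ is covered. The count follows because each maximal clique is the family of exactly one vertex.

(2) Begin the ordering with a maximum clique. All its vertices except the last are tails.

(3) By Lemma 14(1), covered edges of $D^*[C]$ are covered in $D^*[U]$, and also in $G^*$.

(4) The first inequality follows from (1) and (3). For the second, choose one covered edge of $D^*[C_i]$ leaving each of its tails. Every vertex meets at most two of these $d(C_i)$ edges. So a vertex cover of the covered edges of $G^*$ has at least $\lceil d(C_i)/2\rceil$ vertices in $C_i$.

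(5) Covered edges of $G^*$ are covered edges of $D^*$, so the $d(V)$ tails of $D^*$ cover them. For the other inequality, apply (4) to the initial cells. ∎

## C Lower bounds for search

### C.1 Proof of Theorem 6

(1) Let $L=\lfloor\log\frac n{tk}\rfloor\ge1$. Take $tk$ disjoint paths on $2^L$ vertices each, and leave the remaining vertices isolated. Orient each path away from an independent, uniformly random root. The covered edges are the edges at the roots, so $\nu_1=tk$ and $\nu_k=t$.

Fix the coins of the algorithm and the roots of all paths but one. For each intervened vertex of that path, reveal whether the root is to its left, at it, or to its right. These comparisons determine everything the algorithm observes.

By induction on $j$, at most $2^{j+1}-1$ root positions can be identified within $j$ comparisons. So the expected number of intervened vertices on this path is at least
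$$\sum_{j=0}^{L-1}\left(1-2^{j+1-L}\right)>L-2>\log\frac n{tk}-3.$$
Summing over the $tk$ paths and dividing by $k$ gives the bound on average, and hence for some choice of roots.

(2) This is the standard clique adversary (see [EGS05, HB14]). Take a clique on $k$ vertices and $n-k$ isolated vertices. The covered edges form a path, so $\nu_k=1$.

The adversary keeps an ordered partition of the clique, initially one block. Given an intervention $S$, it replaces each block $B$ by $B\cap S$ followed by $B\setminus S$. All orderings that respect the partition agree with the answers so far. After $j$ interventions there are at most $2^j$ blocks, and search cannot end before there are $k$. ∎

### C.2 Proof of Theorem 9

In each iteration, the algorithm of [CSB22] chooses a balanced clique separator in every nontrivial cell. For $k=1$ it intervenes on each chosen vertex. For $k>1$ it intervenes on subsets of the chosen vertices that separate every pair of them.

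Let $p=2k$. Take the DAG on $\{1,\dots,n\}$ with $i\to j$ whenever $0<j-i\le p$. It is moral, and its covered edges are $i\to i+1$ for $i\le p$. So the single intervention $\{2,4,\dots,2k\}$ verifies it.

By Lemma 14(1), the cell of vertex 1 has no outside parents. After $i$ iterations it is therefore an interval $\{1,\dots,m_i\}$. Suppose it has not been intervened on and $m_i>2(p+1)$. Its separator has at most $p+1$ vertices and must disconnect it. The separator is therefore an interval of at least $p$ vertices. At most $m_i/2$ vertices of the cell lie to its right, so $a\ge m_i/2-(p+1)>0$ lie to its left.

No intervention touches $\{1,\dots,a\}$, and reversing all arcs within this set gives a DAG consistent with every outcome. Hence $m_{i+1}\ge a$, and the new cell of vertex 1 is again untouched.

Induction gives $m_i\ge n2^{-i}-2(p+1)$. So the argument applies whenever $2^i<n/(4(p+1))$, which accounts for at least $\log\frac n{12k}$ iterations. Each of them costs at least 2 interventions if $k=1$, and at least $\log p$ if $k>1$. ∎

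## D The search algorithm

### D.1 Proof of Lemma 10

Fix any moral orientation $D$ of $H[U]$. In this proof, parents, families and the ordering refer to $D$.

For a vertex $v$ with parents, let $\lambda(v)$ be its last parent. The arcs $\lambda(v)\to v$ form a rooted forest $T$. Write $T_u$ for the subtree rooted at $u$. Iterating the inclusion $Pa(v)\subseteq Fa(\lambda(v))$ gives the following.

**(T)** If $u\to v$, then $u$ is an ancestor of $v$ in $T$, and $u$ is a parent of every other vertex on the $T$-path from $u$ to $v$. Consequently, $N(T_u)\subseteq Pa(u)$ for every $u$.

In particular, the earliest vertex of a connected set is a $T$-ancestor of the whole set.

**The set $X$.** Repeatedly choose a deepest vertex whose remaining subtree has more than $|U|/q$ vertices, add it to a set $Z$, and delete that subtree. Then $|Z|\le q$, and all components of $T-Z$ have at most $|U|/q$ vertices. Define
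$$X=Z\cup\{\lambda(y): y\text{ is a tail of }D\text{ that has a parent}\}.$$
By Lemma 15(1), $|X|\le q+d(U)$.

**The set $Y$.** Let $C\subseteq U\setminus X$ be a current cell with $|C|\ge2$. Let $P$ be its set of true outside parents, as in Lemma 14. The algorithm knows $P$, because all edges leaving $C$ are oriented.

Let $Y_C$ consist of the tails of $D[C]$ and, if $P\neq\emptyset$, the vertices of $C$ that are earlier than the last vertex of $P$. The latter are parents of that vertex in $D$, so they form a clique. By Lemma 15,
$$|Y_C|\le2d(C)+1\le3d(C).$$
Let $Y$ be the union of the sets $Y_C$. Then $|Y|\le3d(U)$.

**Claim.** If $u\to v$ with $u,v\in C$ and $\lambda(v)\notin C$, then $u\in Y_C$.

*Proof.* We may assume that $u$ is later than every vertex of $P$. By (T), $\lambda(v)$ is a proper descendant of $u$, so $\lambda(v)\notin P$. Let $O$ be the component of $H[U\setminus(C\cup P)]$ containing $\lambda(v)$. Then $v\in N(O)\subseteq C\cup P$, so Lemma 14 gives
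$$v\text{ is adjacent to every other vertex of }N(O).\tag{1}$$

Let $y$ be the earliest vertex of $O$. The vertices $y$ and $u$ are distinct proper $T$-ancestors of $v$.

Suppose $y$ lies below $u$. We have $Pa(y)\subseteq N(O)$, so $Pa(y)\subseteq Pa(v)$ by (1). By (T), the next vertex $y'$ on the $T$-path from $y$ to $v$ satisfies $Fa(y)\subseteq Pa(y')$. Thus $y$ is a tail of $D$, and $\lambda(y)\in X$. But $\lambda(y)$ lies in $C\cup P$ and is not earlier than $u$, so it lies in $C$. This contradicts $C\cap X=\emptyset$.

So $y$ lies above $u$. The connected set $O$ then has vertices both inside and outside $T_u$, and by (T) it contains a parent of $u$. Since $Fa(u)$ is a clique, $Fa(u)\cap C\subseteq N(O)$. By (1), $v$ extends $Fa(u)\cap C$ to a larger clique in $C$. Hence $u$ is a tail of $D[C]$. This proves the claim.

Now let $u\to x$ be an arc inside $C\setminus Y$. If the $T$-path from $u$ to $x$ left $C$, it would contain a vertex $v\in C\setminus\{u\}$ with $\lambda(v)\notin C$. By (T) we would have $u\to v$, and the claim would give $u\in Y$. So this path lies in $C$ and avoids $Z$.

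Each component of $H[C\setminus Y]$ therefore lies in one component of $T-Z$. The same holds trivially for singleton cells outside $X$. ∎

### D.2 Proof of Lemma 11

Call a cell $C\subseteq U$ *full* if $d(C)=d$. By Lemma 15, as long as a current cell is full, all other current cells in $U$ are singletons. The procedure runs until no current cell is full.

**The core.** Let $p+1=\omega(H[U])$, so $1\le p\le d$. In a clique tree of $H[U]$, delete every edge whose two cliques share fewer than $p$ vertices. Choose a remaining component that contains a clique of size $p+1$, and let $J$ be the union of its cliques.

These cliques all have size $p+1$, and adjacent ones share $p$ vertices. So $H[J]$ is a *$p$-tree*: it is built from a $(p+1)$-clique by repeatedly joining a new vertex to a $p$-clique. For each component $B$ of $H[U\setminus J]$, the set $N(B)$ lies in the intersection of the two cliques of a deleted edge. Thus
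$$1\le|N(B)|<p.\tag{2}$$

Call the $(p+1)$-cliques of $H[J]$ *facets* and its $p$-cliques *ridges*. Induction on the construction shows two facts.

- $H[J]$ stays connected when fewer than $p$ vertices are deleted.
- The containment graph between facets and ridges is a tree $\mathcal T$, in which the nodes containing any given vertex form a subtree.

**Properties of a full cell $C$.**

*(a) No arc of $D^*[U]$ enters $C$ from outside.*

By Lemma 15(1) and (3), $D^*[C]$ and $D^*[U]$ have the same tails. A source of $D^*[U]$ is a tail, so it lies in $C$. Now apply Lemma 14(1).

*(b) Suppose that, in some induced subgraph of $H[U]$, a set $R$ separates two vertices $x,y\in C\setminus R$, but no proper subset of $R$ does. Then $R\subseteq C$.*

For $b\in R$, take a shortest $x$–$y$ path in that subgraph avoiding $R\setminus\{b\}$. It is induced and passes through $b$. By (a) and Lemma 14(2), $b\in C$.

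*(c) $C$ contains a facet.*

By (a), there is a topological ordering of $D^*[U]$ that lists $C$ first. Choose a facet $K$ whose last vertex $x$ is as early as possible. If $x\in C$, then $K\subseteq C$. So suppose $x\notin C$.

Let $R=K\setminus\{x\}$, and let $y$ be the last vertex of $R$. By (2), every vertex of $U$ adjacent to all of $R$ lies in $J$ and forms a facet with $R$. By the choice of $K$, no such vertex is earlier than $x$. Hence the family of $y$ in $D^*[U]$ is exactly $R$, and no vertex of $C$ extends $R$ to a larger clique. So $y$ is a tail of $D^*[U]$ but not of $D^*[C]$, a contradiction.

*(d) If $C$ meets a component $B$ of $H[U\setminus J]$, then $N(B)\subseteq C$.*

By (c) and (2), $C$ has a vertex in $J\setminus N(B)$. In $H[B\cup J]$, the set $N(B)$ separates this vertex from $B$. Deleting a proper subset of $N(B)$ leaves that graph connected. Apply (b).

**The potential.** Assign each vertex of $J$ to itself, and assign all vertices of each component $B$ to one fixed vertex of $N(B)$. Let $\mu(u)$ be the number of vertices assigned to $u$. Fix a moral orientation $D$ of $H[J]$. For a full cell $C$ and $u\in J$, put
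$$\phi_C(u)=\begin{cases}\mu(u)\,2^{|Pa_D(u)\cap C|}&\text{if }u\in C,\\0&\text{otherwise.}\end{cases}$$
Extend $\phi_C$ additively to sets, and let $\Phi(C)=\phi_C(J)$. By (d), $|C|\le\Phi(C)$. Also, $\Phi(U)\le2^p|U|\le2^d|U|$.

**One round.** Let $C$ be the current full cell. For an edge $e$ of $\mathcal T$, let $R_e$ be its ridge. The two sides of $e$ divide $J\setminus R_e$ into two sets with no edges between them. Direct $e$ towards a side of larger $\phi_C$-weight, breaking ties arbitrarily. Let the node $K$ be a sink of this orientation of $\mathcal T$.

For each edge $e$ at $K$, let $B_e$ be the set on the side away from $K$. These sets partition $J\setminus K$, and
$$\phi_C(B_e)+\tfrac12\phi_C(R_e)\le\tfrac12\Phi(C).\tag{3}$$

The round names the vertex $v$ of $K\cap C$ that is earliest in $D$, or any vertex of $C$ if $K\cap C$ is empty. Suppose a full cell $C'$ remains. Then $C'\subseteq C\setminus\{v\}$, so $K\not\subseteq C'$. By (c), $C'$ contains a vertex $x\in B_e$ for some $e$. We claim that
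$$C'\cap J\subseteq B_e\cup R_e.\tag{4}$$

Otherwise, $R_e$ separates $x$ from some $y\in C'\cap J$ in $H[J]$. No smaller set disconnects $H[J]$, so (b) gives $R_e\subseteq C'$. Hence $K$ is a facet $R_e\cup\{z\}$ with $z\notin C'$. It follows that $y\notin K$, so $y\in B_{e'}$ for another edge $e'$ at $K$. Then $R_{e'}$ also separates $x$ from $y$, and (b) gives $R_{e'}\subseteq C'$. But $z\in R_{e'}$. This contradiction proves (4).

Every vertex of $R_e\cap C'$ has $v$ as a parent in $D$, and $v\in C\setminus C'$. So its weight at least halves. No weight increases. By (3) and (4), $\Phi(C')\le\Phi(C)/2$.

The procedure therefore stops. If it stops after $j$ rounds, the full cell before the last round had at most $2^{d+1-j}|U|$ vertices. No current cell in $U$ is larger than that cell, and none is full. ∎

### D.3 Proof of Lemma 12

Let $\kappa=\lceil d(U)/2\rceil$, so $|U|<2A\kappa$. We proceed in iterations. At the start of each, choose a balanced clique separator in every current cell of $U$ that is not a clique. Let $Q$ be their union.

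- If $|Q|\le\kappa/2$, put $\varepsilon=|Q|/\kappa$. In one round, name $Q$ together with $\lfloor(1-\varepsilon)(|K|-1)/2\rfloor$ vertices of each current cell $K\subseteq U$ that is a clique.
- Otherwise put $\varepsilon=0$. In one round, name $\lfloor(|K|-1)/2\rfloor$ vertices of each such cell $K$. Then name $Q$ in $\lceil|Q|/\kappa\rceil\le2|Q|/\kappa$ additional rounds.

A clique has $d(K)=|K|-1$, so $\sum_K(|K|-1)\le d(U)\le2\kappa$ by Lemma 15(4). Every round therefore has width at most $\kappa$.

Once a vertex has been in $Q$, its cell is a clique from then on. So the sets $Q$ of different iterations are disjoint. Consequently $\sum\varepsilon\le2A$, and there are at most $4A$ additional rounds in total.

Give a cell $C$ the value $|C|$ if it is a clique and $2|C|$ otherwise. Let $M$ be the largest value of a current cell in $U$. In one iteration, a cell that is not a clique breaks into cells of at most half its value. A clique $K$ breaks into cliques of size at most $(1+\varepsilon)|K|/2+3/2$. Since $\varepsilon\le1/2$, the new maximum $M'$ satisfies
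$$M'-6\le\frac{1+\varepsilon}{2}\,(M-6).$$

After $j$ iterations, $M-6\le2|U|\cdot2^{-j}e^{2A}$. So within $\log|U|+3A$ iterations, every cell has at most six vertices.

Finally, divide $U$ into six sets that each meet every cell at most once, and name each set in at most $2A$ rounds. All cells are now singletons. The total number of rounds is at most $\log|U|+3A+4A+12A$. ∎

### D.4 Proof of Theorem 7

If $\nu_1=0$, no intervention is made. Otherwise let $t=\lceil\nu_1/k\rceil\ge1$.

**Step 1.** By Lemma 10 and Lemma 15(5), this step uses at most $(5d(V)+k)/k+2\le13t$ interventions. Afterwards, each cell lies inside one intervention or has at most $n/q$ vertices. So every cell has size at most
$$s=\max\left\{k,\ \frac n{\max\{k,\nu_1\}}\right\}.$$

**Cost of a round.** At any time, the running tasks were started on disjoint cells, and the task on $U$ has width at most $\lceil d(U)/2\rceil$. By Lemma 15(4), the set $S$ in Step 3 has at most $\nu_1$ vertices. Each round thus costs at most $t$ interventions. Afterwards every cell is contained in $S$ or disjoint from it, which is all that the tasks assume.

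**Number of rounds.** Fix a vertex $v$. The tasks containing $v$ run consecutively on cells $U_1\supseteq\dots\supseteq U_\ell$. Put $U_{\ell+1}=\{v\}$. Task $i$ lasts at most $\log(|U_i|/|U_{i+1}|)+\delta_i$ rounds, where $\delta_i$ is as follows.

- For a splitting task, $\delta_i=0$. It lasts ten rounds and leaves cells of size at most $\max\{d(U_i),|U_i|/d(U_i)\}\le|U_i|/2^{10}$.
- For a thin task, $\delta_i=d(U_i)+1$, by Lemma 11.
- For a dense task, $\delta_i=19A$, by Lemma 12. Such a task is the last one.

The values $d(U_i)$ never increase, and they strictly decrease after each thin task. Hence $\sum_i\delta_i\le A(A+1)/2+19A$. The logarithms telescope to $\log|U_1|\le\log s$.

The algorithm therefore uses at most $t(\log s+c)$ interventions, where
$$c=\frac{A(A+1)}2+19A+13<2^{20}.$$
Every set it names is computed in polynomial time from $H$ and the outcomes seen so far. ∎
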